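\documentclass[11pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, enumerate, cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ux}{\underline{\mathbf{x}}}
\newcommand{\uy}{\underline{\mathbf{y}}}
\newcommand{\matX}{\mathbf{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Elb}{E_0^{(lb)}}

\title{On Finding Non-Defective Items by Ranking:\\ A Short Proof of the Sharma--Murthy Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Sharma and Murthy on the number of nonadaptive group tests that suffice to find $L$ non-defective items among $N$ items, $K$ of which are defective. The theorem implies that $O(K)$ reliable tests are enough when $K$ and $L$ are proportional to $N$. We obtain its constants, its error exponent and its full range of parameters, for reliable tests and under additive or dilution noise. The proof ranks the items individually and averages over sets of $K-1$ non-defective items. It covers both this ranking decoder and the original decoder, for which we supply a tie-breaking rule. We show that the theorem fails if ties are broken at random. We also show that the intermediate bound for general sparse signal models used in the original proof is false, and we prove a replacement.
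\end{abstract}

\section{Introduction}

In group testing, a few defective items are hidden in a large population, and each test reports whether a chosen pool contains any of them. Sometimes one needs only a supply of items that are known to be good. A radio looking for a free band, for instance, has no use for a complete map of the occupied ones. Sharma and Murthy \cite{SM} formalized this task as finding $L$ non-defective items among $N$ items of which $K$ are defective. Their main result \cite[Theorem~4]{SM}, whose asymptotic form is announced in their abstract, gives an explicit number of random tests that makes the error probability exponentially small in $K$.\footnote{Numbered statements of \cite{SM} are cited from the arXiv version.} Their argument bounds the joint likelihoods of $K$-sets by Gallager's two-parameter method, and then estimates the resulting exponent for each of three noise models. Our aim is to reach the same conclusion more simply.

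Related work: The ranking decoder we use is not new. Declaring the members of negative tests non-defective is the COMP rule \cite{Chan}. Scoring each item by its own likelihood is the separate decoding of Malyutov and Mateev \cite{MM}, which Scarlett and Cevher \cite{SC} analyzed for $K=o(N)$ using concentration inequalities. Ranking by this score is the decoder of \cite{SM} for $K=1$. The closest work is the companion paper \cite{SM2}, whose column based algorithm, with a suitable weight, is our decoder under dilution noise. Its bound contains a term of order $K\log K$, so it does not yield \cite[Theorem~4]{SM}. Taking complements turns the problem into list decoding, for which asymptotic results appear in \cite{SC2}, \cite[Section~5.1]{AJS} and \cite{MS}.

Our two main tools are also known. Averaging over small subsets is the binomial moment method for tail bounds \cite{SSS}. Comparing the true codeword with several independent ones at once is the random coding bound for list decoding \cite[Exercise~5.20]{Gallager}, \cite{Merhav}. The subset size $K-1$ was suggested by the choice $\rho_0L_0=K-1$ in \cite{SM}. By combining these ideas, we contribute the following:
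\begin{enumerate}
\item We prove \cite[Theorem~4]{SM} without using any result of \cite{SM}. For reliable tests and additive noise, the proof consists of one counting inequality and the probability of one event in a single test. Dilution noise needs, in addition, the fact that a minimum is at most a geometric mean, and one elementary estimate.
\item We specify how the decoder of \cite{SM} should break ties, a point left open there on which the truth of the theorem depends.
\item We show that the intermediate bound \cite[Theorem~2]{SM} cannot be met in general by any decoder, and we replace it with a valid bound of the same form.
\end{enumerate}

Section~\ref{sec:setup} fixes the model. The decoders and the general bound are in Section~\ref{sec:suff}, and the group testing theorem is in Section~\ref{sec:gt}. Section~\ref{sec:proofs} contains the proofs and Section~\ref{sec:concl} concludes. The dilution estimate and two counterexamples are in the Appendix.

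\noindent\textbf{Notation:} We write $[N]=\{1,\dots,N\}$ and $S^c=[N]\setminus S$, and call a set with $r$ elements an $r$-set. Logarithms are natural, $H_b$ is the binary entropy function, and $\mathcal B(p)$ is the Bernoulli law with mean $p$. We use the standard bounds $\binom nk\le e^{nH_b(k/n)}$ and $\binom nk\le(en/k)^k$, and, for $K\ge2$, the bounds $(1-1/K)^K\ge1/4$ and $1/e\le(1-1/K)^{K-1}\le1/2$.

\section{Problem Setup}\label{sec:setup}

The defective set $S$ is a uniformly random $K$-subset of $[N]$. Independently of $S$, the $M\times N$ matrix $\matX$ has i.i.d.\ entries with law $Q$ on a finite alphabet. Its $j$th column is $\ux_j$. The observation vector $\uy=(y_1,\dots,y_M)$ is produced by a known discrete memoryless channel. The $t$th input of this channel is $(X_{tj})_{j\in S}$, and the channel is symmetric in these $K$ arguments. A decoder sees $(\matX,\uy)$ and outputs at least $L\ge1$ items. The probability that its output meets $S$ is denoted by $P_e$. All our upper bounds hold for each fixed $S$. Throughout,
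\begin{align}
L_0\triangleq N-L-2K+1,\qquad \theta_0\triangleq\frac{L+K-1}{N-K}=1-\frac{L_0}{N-K}.
\end{align}

In group testing, $K\ge2$ and $Q=\mathcal B(p)$ with $p=1/K$. Item $j$ belongs to test $t$ when $X_{tj}=1$. A test containing $l$ defective items is negative ($y_t=0$) with probability $(1-q)u^l$, where $0^0=1$, and is positive otherwise. The three models of interest are the noiseless model ($u=q=0$), additive noise ($u=0$, $0<q<1$) and dilution noise ($q=0$, $0<u<1$).

We work with the channel seen by a single defective item $d\in S$:
\begin{align}
W(y|x)\triangleq\Pr(y_t=y\mid X_{td}=x).
\end{align}
It does not depend on $t$, $d$ or $S$.

\section{Sufficient Number of Observations}\label{sec:suff}

\subsection{Decoding Scheme 1: Rank the Items}

Give each item $j$ the score
\begin{align}
Z_j\triangleq W(\uy|\ux_j)=\prod_{t=1}^M W(y_t|X_{tj}).
\end{align}
Output the set $\cH$ of the $L+K-1$ items with the smallest scores, breaking ties by index. For $1\le r\le L_0$, define
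\begin{align}
A_r\triangleq\binom{N-K}{r}\Big/\binom{L_0}{r},\qquad
F_r\triangleq\sum_y\Big(\sum_xQ(x)W(y|x)^{\frac1{1+r}}\Big)^{1+r}.
\end{align}

\begin{theorem}\label{thm:general}
In the general model, for every integer $1\le r\le L_0$, Scheme 1 satisfies $P_e\le KA_rF_r^M$.
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf_general}.

With $\rho=r/L_0$, we will see that $A_r\le\binom{N-K}{L_0}^{\rho}$. Theorem~\ref{thm:general} therefore has the form of \cite[Theorem~2]{SM}, with the Gallager function of $W$ in place of that of the joint channel, and without the factor $\binom{N-1-L_0}{K-1}$. The version with the joint channel is false; see Appendix~\ref{app:counter}.

\subsection{Decoding Scheme 2: Rank the $K$-Sets}

This is the direct decoder of \cite{SM}. For each $K$-set $T$, compute the likelihood $P(\uy|\matX_T)$ that the observations would have if $T$ were the defective set. Take the $K$-sets in increasing order of likelihood until their union has at least $L$ items, and output that union.

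No rule for ties is given in \cite{SM}. We adopt the following one: \emph{among sets of equal likelihood, subsets of $\cH$ are taken first.} Since $|\cH|\ge\max\{K,L\}$, it has this consequence:
\begin{equation}\label{eq:transfer}
\text{if all $K$-subsets of $\cH$ have likelihood zero, Scheme 2 outputs a subset of $\cH$.}
\end{equation}

\section{Finding Non-Defective Items by Group Tests}\label{sec:gt}

The constants used in \cite{SM} are
\begin{align}
\Elb\triangleq
\begin{cases}
e^{-1}\,(1-e^{-1}-K^{-K}) & \text{in the noiseless model},\\
(1-q)/(4e^2) & \text{under additive noise},\\
(1-u^{1/K})/(4e^2) & \text{under dilution noise}.
\end{cases}
\end{align}
We need an estimate of $F_r$ only in the last case.

\begin{lemma}\label{lem:dil}
Under dilution noise, $F_{K-1}\le1-\Elb$.
\end{lemma}
\noindent Appendix~\ref{app:dil} proves the lemma. The next statement, for Scheme 2, is \cite[Theorem~4]{SM} with the tie-breaking rule made explicit.

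\begin{theorem}\label{thm:main}
Consider any of the three group testing models. Let $1\le L\le N-3K+1$ and $\epsilon_0>0$. If
\begin{align}\label{eq:M}
M>(1+\epsilon_0)\frac{K-1}{\Elb}\left[\frac{H_b(\theta_0)}{1-\theta_0}+\log\Big(2+\frac{L}{K-1}\Big)+1+\frac{\log K}{K-1}\right],
\end{align}
then Schemes 1 and 2 both satisfy
\begin{align}\label{eq:Pe}
P_e\le\exp\Big(-\epsilon_0(K-1)\log\frac{N-K}{L_0}\Big).
\end{align}
\end{theorem}
\noindent The proof occupies Sections~\ref{sec:pf_clean} and~\ref{sec:pf_dil}. It also gives the asymptotic bounds of \cite[Table~II]{SM}, with explicit constants.

\begin{corollary}\label{cor:asym}
Let $N\to\infty$ with $\frac{L}{N-K}\to\alpha_0$ and $\frac{K}{N-K}\to\beta_0$, where $0<\beta_0\le\alpha_0$ and $\alpha_0+2\beta_0<1$. Put $\gamma_0=\alpha_0+\beta_0$ and $\Phi=\frac{H_b(\gamma_0)}{1-\gamma_0}+\log\frac{\alpha_0}{\beta_0}$. Scheme 1 has $P_e\to0$ if $M\ge9K\Phi/(1-q)$ in the noiseless and additive models, and if $M\ge30K\Phi/(1-u^{1/K})$ under dilution noise. The same holds with the term $\log\frac{\alpha_0}{\beta_0}$ deleted from $\Phi$.
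\end{corollary}

\section{Proofs of the Main Results}\label{sec:proofs}

Fix $S$. At least $N-K-|\cH|=L_0$ non-defective items lie outside $\cH$. So, in every outcome, at least $\binom{L_0}{r}$ of the $\binom{N-K}{r}$ $r$-sets $R\subseteq S^c$ avoid $\cH$. For any event $\cE$, it follows that $\binom{L_0}{r}\Pr(\cE)\le\sum_R\Pr(\cE,\,R\cap\cH=\emptyset)$, and hence
\begin{align}\label{eq:avg}
\Pr(\cE)\le A_r\max_{R\subseteq S^c,\,|R|=r}\Pr(\cE,\ R\cap\cH=\emptyset).
\end{align}
Both theorems rest on this inequality.

\subsection{Proof of Theorem~\ref{thm:general}: General Model}\label{sec:pf_general}

Fix $d\in S$ and an $r$-set $R\subseteq S^c$, and let $J=R\cup\{d\}$. The columns indexed by $R$ are independent of $(\ux_d,\uy)$, so the joint law of $\uy$ and $\matX_J$ is $Z_d\prod_{j\in J}Q(\ux_j)$. If $d\in\cH$ and $R$ avoids $\cH$, then $Z_d$ is the smallest of the scores in $J$, and is therefore at most their geometric mean. Thus
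\begin{align*}
\Pr(d\in\cH,\ R\cap\cH=\emptyset)\le\sum_{\uy}\sum_{\matX_J}\prod_{j\in J}Q(\ux_j)W(\uy|\ux_j)^{\frac1{1+r}}=F_r^M.
\end{align*}
Apply (\ref{eq:avg}) to the event $\{d\in\cH\}$ and sum over $d\in S$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}: No Noise or Additive Noise}\label{sec:pf_clean}

We begin with notation common to all three models. Condition (\ref{eq:M}) says that $M\Elb>(1+\epsilon_0)B$, where
\begin{align*}
B=B_1+B_2+\log K,\quad B_1=(K-1)\frac{H_b(\theta_0)}{1-\theta_0},\quad B_2=(K-1)\Big[\log\Big(2+\frac{L}{K-1}\Big)+1\Big].
\end{align*}
The factors of $A_r=\prod_{i=0}^{r-1}\big(1+\frac{L+K-1}{L_0-i}\big)$ increase with $i$, so $A_1^r\le A_r\le A_{L_0}^{r/L_0}$. Replacing $L_0$ by $r$ in this product can only increase it. For $r=K-1\le L_0$ and $A\triangleq A_{K-1}$, these facts read
\begin{align}\label{eq:A}
\Big(\frac{N-K}{L_0}\Big)^{K-1}\le A\le\binom{N-K}{L_0}^{\frac{K-1}{L_0}}\le e^{B_1},\qquad
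A\le\binom{L+2K-2}{K-1}\le e^{B_2}.
\end{align}
In particular $\big(\frac{N-K}{L_0}\big)^{K-1}\le A\le e^{B/2}$. To prove (\ref{eq:Pe}), it is therefore enough to show that $P_e\le e^{-\epsilon_0B/2}$.

Now let $u=0$, and call an item \emph{cleared} if it belongs to a negative test. The only zero entry of $W$ is $W(0|1)$, so the cleared items are exactly those with score zero. A cleared item is non-defective, and any $K$-set containing it has likelihood zero. By (\ref{eq:transfer}), either scheme can err only on the event $\cE$ that $\cH$ contains an uncleared item. On $\cE$, no item outside $\cH$ is cleared.

Each test, independently, clears some member of a given $(K-1)$-set $R\subseteq S^c$ with probability
\begin{align*}
(1-q)(1-p)^K\big[1-(1-p)^{K-1}\big]\ge\frac{1-q}{8}\ge\frac{\Elb}{2},
\end{align*}
where the last step uses $e^{-1}(1-e^{-1})\le1/4$ in the noiseless model. Hence, by (\ref{eq:avg}),
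\begin{align}\label{eq:clean}
P_e\le A\,e^{-M(1-q)/8}\le e^{B/2}e^{-(1+\epsilon_0)B/2}=e^{-\epsilon_0B/2},
\end{align}
as required.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}: Dilution Noise}\label{sec:pf_dil}

Theorem~\ref{thm:general}, Lemma~\ref{lem:dil} and (\ref{eq:A}) give
\begin{align}\label{eq:dil}
\Pr(\cH\cap S\ne\emptyset)\le Ke^{B_1}e^{-M\Elb}\le e^{-B_2-\epsilon_0B}.
\end{align}
This completes the proof for Scheme 1.

To pass to Scheme 2 we use Harris's inequality \cite{Harris}: for finitely many independent bits, an increasing event $\mathcal U$ and a decreasing event $\mathcal D$ satisfy $\Pr(\mathcal U\cap\mathcal D)\le\Pr(\mathcal U)\Pr(\mathcal D)$.

Call a $K$-set a \emph{cover} if it meets every positive test. Since $q=0$, all other $K$-sets have likelihood zero. By (\ref{eq:transfer}), Scheme 2 errs only if $\cH$ meets $S$ or $\cH\setminus S$ contains a cover. Fix a $K$-set $T\subseteq S^c$, and let $M_+$ be the number of positive tests. Condition on $\uy$ and on all of $\matX$ except the entries $X_{tj}$ with $j\in T$ and $y_t=1$. These entries remain i.i.d.\ $\mathcal B(p)$. The event that $T$ is a cover is increasing in them, and has probability $(1-(1-p)^K)^{M_+}\le(3/4)^{M_+}$. The event $T\subseteq\cH$ is decreasing, because $W(1|0)<W(1|1)$ and lowering the score of a member of $\cH$ leaves $\cH$ unchanged. Applying Harris's inequality, averaging, and summing over $T$, we get
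\begin{align*}
\Pr(\cH\setminus S\text{ contains a cover})\le\binom{|\cH|}{K}\,\mathbb E\big[(3/4)^{M_+}\big]=\binom{|\cH|}{K}\Big(1-\frac{\Pr(y_1=1)}{4}\Big)^M.
\end{align*}
Here $\Pr(y_1=1)\ge1-e^{-(1-u)}\ge(1-u)/2\ge12\Elb$. Every $K$-set is a union of two $(K-1)$-sets, so $\binom{|\cH|}{K}\le\binom{|\cH|}{K-1}^2\le e^{2B_2}$ by (\ref{eq:A}). The last display is thus at most $e^{2B_2-3M\Elb}\le e^{-B_2-\epsilon_0B}$. Adding (\ref{eq:dil}) and using $B_2\ge1$ gives $P_e\le e^{-\epsilon_0B}$.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:asym}}

For large $N$ we have $L\le N-3K+1$. Also $K\to\infty$ and $B_1/K\to\frac{H_b(\gamma_0)}{1-\gamma_0}\in(0,\Phi]$. The first inequalities in (\ref{eq:clean}) and (\ref{eq:dil}) hold for every $M$. Their right sides tend to zero under the stated conditions, since $A\le e^{B_1}$, $9>8$ and $30>4e^2$.\hfill$\blacksquare$

\section{Conclusions}\label{sec:concl}

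We proved the Sharma--Murthy bound on the number of tests needed to find $L$ non-defective items, with its original constants, in all three noise models. The argument uses the fact that a decoding error leaves many non-defective items ranked above a defective one, and that it is enough to examine $K-1$ of them. No parameter is optimized and no joint likelihood is estimated. For general sparse signal models, the same reasoning gives a bound in terms of the single-item channel. That bound is uninformative when one item alone reveals nothing about the output, and the best error exponent for such models is not determined here.

\appendix

\subsection{Proof of Lemma~\ref{lem:dil}}\label{app:dil}

Let $a=(1-p(1-u))^{K-1}$, so that $W(0|0)=a$ and $W(0|1)=au$. Let
\begin{align*}
w\triangleq\frac{W(1|1)}{W(1|0)}=1+\frac{a(1-u)}{1-a}.
\end{align*}
From $1/a=\big(1+\frac{1-u}{K-1+u}\big)^{K-1}\le e^{1-u}$ we get $a\ge e^{u-1}\ge\max\{u,(1+u)/e\}$. In particular, $w\ge1+u$.

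Expanding the $K$th power in the definition of $F_{K-1}$ gives
\begin{align*}
F_{K-1}=\sum_{i=0}^K\binom Ki p^i(1-p)^{K-i}\,G(i/K),\qquad G(s)\triangleq\sum_yW(y|0)^{1-s}W(y|1)^s.
\end{align*}
Each $G(i/K)$ is at most $1$ by the inequality of arithmetic and geometric means. The term $i=1$ has weight $(1-p)^{K-1}\ge1/e$. Therefore
\begin{align}\label{eq:oneterm}
e\,(1-F_{K-1})\ge1-G(p)=a(1-u^p)-(1-a)(w^p-1).
\end{align}
Since $2p\le1$, we have $z^{2p}-1\le2p(z-1)$ for $z>0$. Taking $z=\sqrt w$ and $z=\sqrt u$, and using $(1-a)(w-1)=a(1-u)$, we obtain
\begin{align*}
\frac{(1-a)(w^p-1)}{a(1-u^p)}\le\frac{(1-a)(\sqrt w-1)}{a(1-\sqrt u)}=\frac{1+\sqrt u}{1+\sqrt w}\le\frac{1+\sqrt u}{1+\sqrt{1+u}}.
\end{align*}
The right side of (\ref{eq:oneterm}) is thus at least
\begin{align*}
a(1-u^p)\,\frac{\sqrt{1+u}-\sqrt u}{1+\sqrt{1+u}}
=\frac{a(1-u^p)}{(\sqrt{1+u}+\sqrt u)(1+\sqrt{1+u})}
\ge\frac{a(1-u^p)}{4(1+u)}\ge\frac{1-u^p}{4e},
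\end{align*}
which proves the lemma.\hfill$\blacksquare$

\subsection{Two Counterexamples}\label{app:counter}

The examples below explain our two departures from \cite{SM}. They play no part in the proofs.

\begin{enumerate}[(a)]
\item \emph{Ties cannot be broken arbitrarily.} Take noiseless tests with $N=6$, $K=2$ and $L=1$, and let $M\to\infty$. With probability tending to one, every non-defective item is cleared. The $14$ pairs other than $S$ then tie at likelihood zero, and $8$ of them meet $S$. If Scheme 2 broke ties uniformly at random, $P_e$ would tend to $4/7$. But (\ref{eq:M}) allows $\epsilon_0\to\infty$, so (\ref{eq:Pe}) requires $P_e\to0$.

\item \emph{No decoder satisfies \cite[Theorem~2]{SM} in general.} For $K=2$ and $\rho=1$, that statement reads
\begin{align*}
P_e\le2(N-1-L_0)\binom{N-2}{L_0}\Bigg[\sum_{y,x_2}\Big(\sum_{x_1}Q(x_1)P(y,x_2|x_1)^{\frac1{1+L_0}}\Big)^{1+L_0}\Bigg]^M,
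\end{align*}
where $x_1,x_2$ are the inputs of the two defective items. Let the inputs be uniform bits and let $y=x_1\oplus x_2$. The square bracket equals $2^{-L_0}$. For $N=30$ and $L=M=1$ we have $L_0=26$, and the bound is $6\binom{28}{2}2^{-26}<10^{-4}$. Now take any decoder, and condition on its internal randomness and on a nonconstant row $\matX$. Let $j$ be an item that it outputs when $y=1$, and let $j'$ be an item whose entry differs from that of $j$. The decoder errs when $S=\{j,j'\}$. Hence $P_e\ge(1-2^{-29})/\binom{30}{2}>10^{-3}$. The gap in the derivation in \cite{SM} is that it identifies the true conditional law of the observations with a likelihood computed for a set other than $S$.
\end{enumerate}

\end{document}
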